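# The Optimal Sparsity of ε-Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-PIR saves server work by sending sparse request vectors, and pays for this with leakage. We ask how sparse the vectors can be at a given level of privacy. For $d$ servers, $t$ of them colluding, we determine the optimal number of record accesses, including its leading constant, whenever $\epsilon$ is negligible in $d$ and the cost per record is unbounded. Perfect privacy costs $\frac n2(d-\sqrt{d^2-t^2})$ accesses asymptotically, and over a wide range of $\epsilon$ the optimum is $d/t$ times cheaper than Sparse-PIR. We also prove a lower bound for arbitrary schemes with short answers, which reaches $\Omega(dn)$ when a constant fraction of the servers collude, and show that it fails for long answers.

## 1 Introduction

Without preprocessing, the servers of a Private Information Retrieval (PIR) system must together make about $n$ accesses to answer a query on $n$ records [2]. Protection against collusion seems to multiply this cost. The XOR scheme of Chor et al. [5] resists $t$ colluding servers by asking $t+1$ servers to read half of the database each.

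Toledo, Danezis and Goldberg [17] proposed Sparse-PIR to reduce the load. It fills a $d\times n$ request matrix with coins of bias $\theta$, conditioned on the parity of each column. It costs about $\theta dn$ accesses and has privacy parameter $\epsilon=4\operatorname{artanh}((1-2\theta)^{d-t})$. Correctness, however, depends only on the parities. This raises the question studied here: **which column distribution is the sparsest for a given $\epsilon$, and does sparsity require any leakage at all?**

Our contributions are as follows.

- We construct *Squared-PIR*, which changes only the user's sampling step in Sparse-PIR. It gives perfect privacy with $O(n(1+t^2/d))$ accesses. In particular, $O(n)$ accesses suffice against $\sqrt d$ colluders.
- We determine the optimal trade-off for XOR schemes. With $D(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)$, it is asymptotically the curve
$$\frac{\text{accesses}}n=\frac{d-\sqrt{d^2-\tau^2}}2,\qquad \ln\frac1\epsilon=tD\Big(\frac\tau t\Big)-dD\Big(\frac\tau d\Big),\qquad 0\le\tau\le t.$$
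Beyond its endpoint the cost stops growing, all the way to $\epsilon=0$. Squared-PIR attains the curve with pure $\epsilon$-privacy. Security Theorem 2 gives the precise statement.
- We extend the lower bound, with a logarithmic loss in $d/t$, to arbitrary schemes with short answers on large databases, when $t/d$ is bounded away from $1$. The servers may be nonlinear and the decoding rule secret.
- We show that a restriction on answers is needed. Answers of length $n^{1-c}$ allow perfect privacy against any fixed $t$ with arbitrarily close to $n$ accesses.

Section 2 fixes the model. Section 3 gives the lower bounds and Section 4 the optimal scheme. Section 5 treats long answers, Section 6 compares the schemes, and Section 7 concludes. The longer proofs are in Appendix A.

### 1.1 Related Work

Beimel, Ishai and Malkin [2] proved a linear lower bound on server work. Patel, Persiano and Yeo [13] proved differentially private versions, which show constructions of [17] to be optimal for certain parameters. These bounds are at most linear in $n$, whereas ours grow with the number of colluders. RAID-PIR [7] spreads the $(t+1)n/2$ accesses of Chor's scheme over more servers. We know of no lower cost for perfect privacy with one answer block per server. Schemes that preprocess the database, such as [2, 8], lie outside our model. Bitar et al. [3] trade the sparsity of secret shares against mutual information, mainly for a single observed share.

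A request column is a secret sharing of its parity. Bogdanov, Mande, Thaler and Williamson [4] share a bit by conditioning a squared low-degree function on parity, and we use their device. Minimizing the mean weight of such a square is the Krawtchouk eigenvalue problem behind the coding bounds of [11, 16]; see also [1]. Squeezed cat codes [15] were a heuristic guide to the factor $d/t$.

The statistical distance between marginals of symmetric distributions is studied in [4, 9, 18, 19]. The closest work is Williamson's. The endpoint of our leakage exponent appears in [18], and [19] exploits the behavior of Hahn polynomials under hypergeometric sampling, as does our first lower bound. We add two ingredients: the sharp relation between leakage and expected weight, and a likelihood-ratio bound at *every* observation, which pure $\epsilon$-privacy requires.

Our second lower bound combines a collision test with the three-lines argument of Polyanskiy, Suresh and Wu [14], who build on Moitra and Saks [12]. Section 5 borrows grids and covering codes from [5], and parity hints from Corrigan-Gibbs and Kogan [6].

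## 2 Definitions and ε-Privacy

### 2.1 Notation

**Entities.** Each of $d$ servers stores the same $n$ records, unencoded. The user sends one request to each server and receives one answer. Servers are deterministic, and the user always recovers the sought record.

In an *XOR scheme* the requests are the rows of a random binary $d\times n$ matrix. The sought record's column has odd weight and every other column has even weight. Each server returns the XOR of the records its row selects. The columns may be arbitrarily dependent. Chor's scheme is an XOR scheme, as are Sparse-PIR and Subset-PIR from [17].

**Costs.** The cost $C$ is the expected number of record accesses summed over all servers, for the worst query and database.

**Trade-off functions.** For $1\le t<d$, define
$$\Psi(x)=\frac{d-\sqrt{d^2-x^2}}2\quad(0\le x\le d),\qquad \Psi(x)=\frac d2\quad(x>d),$$
$$L(x)=tD(x/t)-dD(x/d)=\sum_{k\ge1}\frac{t^{1-2k}-d^{1-2k}}{2k(2k-1)}\,x^{2k}\quad(0\le x\le t).\tag{1}$$
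The function $L$ is increasing and convex, with $L(0)=0$. For $x\le d$ we have $4\Psi(x)(d-\Psi(x))=x^2$ and $\Psi(x)\le x/2$.

Let $\mathsf H$ be the binary entropy in nats, so that $\mathsf H(\frac{1-x}2)=\ln2-D(x)$. We use the standard estimate
$$\frac{e^{N\mathsf H(k/N)}}{N+1}\le\binom Nk\le e^{N\mathsf H(k/N)}.\tag{2}$$

### 2.2 Privacy Definition

**Threat Model.** An unbounded passive adversary sees the requests $Q_A$ sent to an unknown set $A$ of at most $t$ servers. This number is called $d_a$ in [17]. We write $r=d-t$.

**Privacy Definition 1.** A scheme is *$(\epsilon,\delta)$-private* if, for every such $A$, all sought indices $i,j$ and every event $E$,
$$\Pr[Q_A\in E\mid i]\le e^\epsilon\Pr[Q_A\in E\mid j]+\delta.$$
It is *$\epsilon$-private* if $\delta=0$, and *perfectly private* if also $\epsilon=0$.

The definition implies that the two views have statistical distance at most $\sigma=\epsilon+\delta$. Our lower bounds use only this consequence.

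## 3 Non ε-Private Systems

We first show that schemes with too few accesses must leak.

### 3.1 Sparse XOR Requests

On vectors of weight somewhat below $\Psi(\tau)$, parity behaves like a polynomial of degree $\tau$. A random coalition can estimate such a polynomial with a loss of about $e^{L(\tau)}$.

**Vulnerability Theorem 1.** *There is an absolute constant $c_0$ such that, for every $\tau\in\{1,\dots,t\}$, every $(\epsilon,\delta)$-private XOR scheme with $\epsilon+\delta\le d^{-3}e^{-L(\tau)}$ has*
$$C\ge(n-1)\big(\Psi(\tau)-2\Psi(\tau)^{3/4}-c_0\big).$$

*Proof.* See Appendix A.1. ∎

### 3.2 Arbitrary Requests with Short Answers

A general scheme offers no parity to test. However, the sought record must affect the answers differently from every other record. When answers are short, a typical rarely read record has the same effect as many others, and a coalition can detect this difference.

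**Vulnerability Theorem 2.** *There is an absolute constant $c>0$ with the following property. Consider any $(\epsilon,\delta)$-private scheme for one-bit records in which each server answers from an alphabet of size $M\ge2$. If $\sigma=\epsilon+\delta\le1$, then*
$$1+\frac Cn\ge c\,\min\left\{\frac td\cdot\frac{\min\{t,\ln(1/\sigma)\}}{\ln(4d/t)},\ \frac{\ln n}{\ln(dM)}\right\}.$$

*Proof.* See Appendix A.2. ∎

For $n\ge(dM)^d$, perfect privacy against a constant fraction of the servers therefore needs $\Omega(dn)$ accesses. The theorem also covers longer records when each server returns $k$ linear combinations of records over $\mathbb F_q$. One restricts each record to be either zero or a fixed nonzero vector, and takes $M=q^k$.

## 4 An Optimal ε-Private PIR System

### 4.1 Squared-PIR

For $v\in\{0,1\}^N$ of weight $|v|$, let
$$\kappa_k^N(v)=\binom Nk^{-1/2}\sum_{|S|=k}(-1)^{\sum_{s\in S}v_s}.$$
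These Krawtchouk functions are orthonormal under the uniform distribution. Multiplying characters gives
$$(N-2|v|)\,\kappa_k^N=b_{k+1}\kappa^N_{k+1}+b_k\kappa^N_{k-1},\qquad(-1)^{|v|}\kappa^N_k=\kappa^N_{N-k},\tag{3}$$
where $b_k=\sqrt{k(N+1-k)}$ and out-of-range functions are zero.

The security parameter is an integer $\tau\in\{2,\dots,d\}$ with $\tau\equiv d\pmod2$. Put $m=(d-\tau)/2$ and $\ell=\lceil\sqrt d\rceil$. If $m\ge\ell-1$, let
$$f=\sqrt{\frac2{\ell+1}}\sum_{j=1}^{\ell}\sin\Big(\frac{\pi j}{\ell+1}\Big)\kappa^d_{m-\ell+j}.$$
Otherwise let $f=1$. In both cases $f$ has norm one, so
$$\mu(v)=2^{-d}\left[\Big(1-\frac1d\Big)f(v)^2+\frac1{d(m+1)}\sum_{k=0}^m\kappa^d_k(v)^2\right]\tag{4}$$
is a probability distribution on $\{0,1\}^d$. The first term makes columns sparse. The second keeps rare observations from being too revealing.

> **Algorithm 4.1: Squared-PIR (User).** Input: sought index $i$.
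> 1. Draw column $i$ from $\mu$ conditioned on odd weight.
> 2. Independently draw each other column from $\mu$ conditioned on even weight.
> 3. Send row $s$ to server $s$, and return the XOR of the answers.

Since $\mu$ is symmetric, a column is sampled by drawing a weight from a table and then a uniform subset of that size.

**Security Theorem 1.** *Squared-PIR has cost $C\le n\,(\Psi(\tau+2\sqrt d)+3)$. If $\tau>t$, it is perfectly private. If $\tau\le t$ and $d^9e^{-L(\tau)}<1$, it is $\epsilon$-private with*
$$\epsilon=4\operatorname{artanh}\big(d^9e^{-L(\tau)}\big).$$

*Proof.* See Appendix A.3. ∎

**Costs.** Each server receives $n$ bits and returns one block, as in Sparse-PIR. Taking $\tau\in\{t+1,t+2\}$ and using $\Psi(x)\le x^2/(2d)$ gives perfect privacy at cost $O(n(1+t^2/d))$.

**Practical values.** For $d=100$ and $t=50$, a scenario considered in [17], the choice $\tau=52$ gives perfect privacy with fewer than $18.4n$ accesses. Chor's scheme on $51$ servers needs $25.5n$.

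### 4.2 Optimality

For $0\le\epsilon<1$, let $\tau^*$ be the largest $x\in[0,t]$ with $L(x)\le\ln(1/\epsilon)$. In particular, $\tau^*=t$ when $\epsilon=0$.

**Security Theorem 2.** *Let $d,t,\epsilon$ vary so that $\Psi(\tau^*)\to\infty$ and $\ln(1/\epsilon)/\ln d\to\infty$, with $\epsilon=0$ allowed. Uniformly in $n$:*

1. *Squared-PIR, with a suitable $\tau$, is $\epsilon$-private with $C\le(1+o(1))\,n\,\Psi(\tau^*)$.*
2. *Every $\epsilon$-private XOR scheme, and even every $(\epsilon,\epsilon)$-private one, has $C\ge(1-o(1))(n-1)\Psi(\tau^*)$.*

*Proof.* The quantity $d\,\Psi(x)/x^2$ extends to a positive continuous function of $x/d\in[0,2]$. Hence $\tau^*/\sqrt d\to\infty$, and $\Psi((1+o(1))\tau^*)=(1+o(1))\Psi(\tau^*)$. If $\epsilon=0$, apply Security Theorem 1 with $\tau\in\{t+1,t+2\}$ and Vulnerability Theorem 1 with $\tau=t$. Otherwise define $\eta$ by $\epsilon^\eta=d^{-11}$, so that $\eta\to0$.

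For part 1, take the least integer $\tau>(1+\eta)\tau^*$ with the parity of $d$, capped at $d$. If $\tau>t$, privacy is perfect. If not, then $\tau^*<t$, so $L(\tau^*)=\ln(1/\epsilon)$. Convexity gives $L(\tau)\ge(1+\eta)\ln(1/\epsilon)$. The privacy parameter is then at most $4\operatorname{artanh}(\epsilon/d^2)\le\epsilon$.

For part 2, take $\tau=\lfloor(1-\eta)\tau^*\rfloor$. Convexity gives $2\epsilon\,e^{L(\tau)}\le2\epsilon^\eta\le d^{-3}$, so Vulnerability Theorem 1 applies. ∎

## 5 Optimizing PIR with Longer Answers

### 5.1 Line-PIR

Vulnerability Theorem 2 does not extend to all schemes with sublinear communication.

Fix an integer $a\ge1$. Let $\Lambda=(\mathbb F_2^a)^{t+1}$, $K=|\Lambda|$ and $N=\lceil n^{1/K}\rceil$. Place the records in the grid $[N]^\Lambda$, treating unused points as zeros that need no access. Each $\lambda=(\lambda_1,\dots,\lambda_{t+1})\in\Lambda$ names an axis, and $j_\lambda$ is the coordinate of point $j$ on that axis. Only $t+1$ servers are used.

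> **Algorithm 5.1: Line-PIR.** Input: sought point $i$.
> 1. Independently for each $\lambda$, the user splits the unit vector $e_{i_\lambda}\in\mathbb F_2^N$ into uniform XOR shares $z^1_\lambda,\dots,z^{t+1}_\lambda$. Server $s$ receives all the $z^s_\lambda$.
> 2. Server $s$ reads the records $j$ for which $y_s(j):=\sum_\lambda z^s_\lambda(j_\lambda)\,\lambda_s$ is zero. For each axis $\lambda$, each line along it and each bit $c$, it returns the XOR of those records on the line that have $y_s(j)=0$ and $z^s_\lambda(j_\lambda)=c$.
> 3. Server 1 also reads the remaining records and returns the XOR of each whole axis-parallel line.

**Security Theorem 3.** *Line-PIR is correct and perfectly private, with $C\le(1+t2^{-a})n$. For fixed $a$ and $t$, its requests have $O(n^{1/K})$ bits and its answers have $O(n^{1-1/K})$ blocks.*

*Proof.* Any $t$ servers see independent uniform vectors, which gives privacy. Each $y_s(j)$ is uniform in $\mathbb F_2^a$, which gives the cost. There are $KN^{K-1}$ lines, which gives the answer length.

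To decode, take the line through $i$ along the axis $\lambda=(y_1(i),\dots,y_{t+1}(i))$. The vector $z^s_\lambda$ splits this line into two parts. Every point $j$ in the part not containing $i$ has $y_s(j)=y_s(i)+\lambda_s=0$. Server $s$ therefore returns the XOR of that whole part, and the line total yields the XOR of the other part.

The user thus knows $\bigoplus_jz^s_\lambda(j_\lambda)x_j$ over the line for every $s$, where $x_j$ denotes record $j$. The XOR of these $t+1$ values is $x_i$. ∎

**Costs.** The saving concerns accesses only, since each record read enters at least $K$ sums.

## 6 Comparative Evaluation

Table 1 lists the leading terms of $C/n$ for fixed $\alpha=t/d\in(0,1)$ and $d\to\infty$. The leaky schemes have leakage $e^{-k}$, with $\ln d\ll k\ll d$. In this range (1) gives $L(\tau^*)\sim(\tau^*)^2(d-t)/(2td)$, while $\Psi(\tau^*)\sim(\tau^*)^2/(4d)$. The rows for Sparse-PIR and Subset-PIR follow from the formulas of [17].

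| Scheme | $\epsilon$ | $\delta$ | Accesses per record |
|---|---|---|---|
| Chor on $t+1$ servers | $0$ | $0$ | $\alpha d/2$ |
| **Squared-PIR** | $0$ | $0$ | $(1-\sqrt{1-\alpha^2})\,d/2$ |
| Sparse-PIR | $e^{-k}$ | $0$ | $k/(2(1-\alpha))$ |
| Subset-PIR | $0$ | $e^{-k}$ | $k/(2\ln(1/\alpha))$ |
| **Squared-PIR** | $e^{-k}$ | $0$ | $\alpha k/(2(1-\alpha))$ |

*Table 1. Privacy and cost of XOR schemes. Both Squared-PIR rows are optimal.*

When a tenth of the servers collude, Squared-PIR is asymptotically ten times cheaper than Sparse-PIR at equal $\epsilon$. At $\epsilon=0$ it is about twenty times cheaper than Chor's scheme. When half collude, these factors are $2$ and about $3.7$. The table also shows that the biased coins of Sparse-PIR approach optimality as $\alpha\to1$.

## 7 Conclusions

Sparse requests are compatible with perfect privacy, and a single explicit curve describes the best trade-off for XOR schemes. The growth of cost with collusion persists for all schemes with short answers.

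Three gaps remain. Our leading constant requires $\epsilon=d^{-\omega(1)}$, because of the factors $d^{-3}$ and $d^9$. The general lower bound loses a logarithm when $t=o(d)$. Finally, the answer length at which the collusion penalty disappears is located only between $\log n$ and $n^{1-c}$.

## A Proofs of Theorems

### A.1 Proof of Vulnerability Theorem 1 (XOR Requests)

Inner products and norms in this proof use counting measure. The Hahn polynomials with both parameters zero are
$$g_k^N(h)=\sum_{j=0}^k(-1)^j\binom kj\binom{k+j}j\frac{\binom hj}{\binom Nj},\qquad0\le k\le N.$$
By [10, §9.5] they are orthogonal on $\{0,\dots,N\}$, with
$$\|g^N_k\|^2=\frac{N+k+1}{2k+1}\cdot\frac{\binom{2N}N}{\binom{2N}{N+k}}.\tag{5}$$
They also satisfy $\Delta g^d_k=k(k+1)g^d_k$, where
$$\Delta=\sum_{h=0}^{d-1}(h+1)(d-h)\,(e_h-e_{h+1})(e_h-e_{h+1})^{\mathsf T}.$$

Fix indices $i\ne j$. Let $X_0$ be column $j$ when $i$ is sought, and let $X_1$ be column $j$ when $j$ is sought. Put
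$$\psi(h)=\tfrac12\big(\Pr[|X_0|=h]-\Pr[|X_1|=h]\big).$$
Since $|X_0|$ is even and $|X_1|$ is odd, $(-1)^h\psi(h)$ is a probability distribution. In particular $\|\psi\|\le1$. Let $w$ be the mean of this distribution.

Privacy against single servers gives $\big|\mathbb E|X_0|-\mathbb E|X_1|\big|\le d\sigma\le1$, so $\mathbb E|X_0|\ge w-\frac12$. Write $\Psi=\Psi(\tau)$. It suffices to prove $w\ge\Psi-2\Psi^{3/4}-O(1)$ and sum over $j\ne i$. We may assume that $\Psi$ exceeds any fixed constant.

**Privacy makes the low-degree part of $\psi$ small.** Let $T$ map the weight distribution of a column to the distribution of its weight on a uniformly random set of $t$ servers. Privacy gives $\|T\psi\|_1\le\sigma$.

If a column has weight $h$ and observed weight $h'$, then $\mathbb E\binom{h'}q/\binom tq=\binom hq/\binom dq$ for $q\le t$. Hence, for $k\le t$,
$$|\langle\psi,g^d_k\rangle|=|\langle T\psi,g^t_k\rangle|\le\sigma\|g^t_k\|.$$
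By (2) and (5),
$$\|g_k^t\|^2/\|g_k^d\|^2\le(2t+1)(2d+1)e^{2L(k)}\le4d^2e^{2L(k)}.$$
Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $\tau$. Then
$$\|\Pi\psi\|\le\sqrt{\tau+1}\cdot2d\,\sigma e^{L(\tau)}\le2d^{-3/2}.\tag{6}$$

**A function supported on small weights is nearly of low degree.** Set
$$\eta=\Psi^{-1/4},\qquad W=\lfloor(1-2\eta)\Psi\rfloor,\qquad s=\lceil\eta\Psi\rceil,\qquad J=W+s-1\le(1-\eta)\Psi.$$
Let $\varphi(h)=(-1)^h\max(W-h,0)$. Then $\|\varphi\|\le\Psi^{3/2}\le(d/2)^{3/2}$.

Each application of $\Delta$ extends the support by at most one. Thus $\varphi,\Delta\varphi,\dots,\Delta^{s-1}\varphi$ are supported in $\{0,\dots,J-1\}$. Only the terms of $\Delta$ with $h<J$ act on these functions, and their sum has operator norm at most $4J(d+1-J)$. Moreover,
$$\tau^2-4J(d-J)=4(\Psi-J)(d-\Psi-J)\ge4\eta^2\Psi(d-\Psi)=\eta^2\tau^2,$$
and $4J\le2\tau$. That operator norm is therefore at most $(1-\eta^2)\tau^2+2\tau$.

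On the range of $1-\Pi$, all eigenvalues of $\Delta$ exceed $\tau^2+2\tau$. Consequently
$$\|(1-\Pi)\varphi\|\le\frac{\|\Delta^s\varphi\|}{(\tau^2+2\tau)^s}\le\Big(1-\frac{\eta^2}3\Big)^s\|\varphi\|\le e^{-\Psi^{1/4}/3}\,\Psi^{3/2}=O(1).\tag{7}$$

**Conclusion.** The signs of $\psi$ and $\varphi$ agree, so (6) and (7) give
$$W-w\le\langle\psi,\varphi\rangle\le\|\Pi\psi\|\,\|\varphi\|+\|\psi\|\,\|(1-\Pi)\varphi\|=O(1).$$
Since $W\ge\Psi-2\Psi^{3/4}-1$, the theorem follows. ∎

### A.2 Proof of Vulnerability Theorem 2 (Short Answers)

**Columns.** Given the requests $Q$, associate a column $v_j$ of length $d$ with each record $j$. Entry $s$ is server $s$'s answer on the database $e_j$ if that differs from its answer on the zero database. Otherwise the entry is blank. The support of a column is its set of non-blank entries, and its weight is the size of the support. Three facts hold.

1. Entry $s$ of every column is determined by the request to server $s$.
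2. A non-blank entry requires server $s$ to access $j$ on the zero database. The expected total weight of the columns is thus at most $C$.
3. If $i$ is sought, then $v_i\ne v_j$ for all $j\ne i$. Otherwise the databases $e_i$ and $e_j$ would give identical answers, although they differ at $i$.

**Two experiments.** Put $w=1+C/n$ and $\rho=t/(4d)$. Generate $Q$ for a uniformly random sought index $i$. Independently, form a set $B$ containing each server with probability $\rho$. Partition the records into cells according to the restriction of their columns to $B$.

In experiment 0, let $j$ be an independent uniform index. In experiment 1, let $j=i$. In both, choose $j'$ uniformly from the cell of $j$. Let $Z$ count the servers outside $B$ that lie in the support of $v_j$ or $v_{j'}$. Define the polynomial
$$F(z)=\mathbb E_0\big[\mathbf 1_{j'\ne j}\,z^Z\big]-\mathbb E_1\big[\mathbf 1_{j'\ne j}\,z^Z\big].$$

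**Lower bound on $F(0)$.** If $Z=0$ then $v_j=v_{j'}$. By fact 3, experiment 1 contributes nothing to $F(0)$.

Let $Y$ be the set of records whose columns have weight at most $2w$ and support inside $B$. Fact 2 and Markov's inequality give $\mathbb E|Y|/n\ge\rho^{2w}/2$. Conditionally on $Q$ and $B$, Cauchy–Schwarz gives
$$\Pr\nolimits_0[j,j'\in Y]=\sum_{\text{cells }S}\frac{|Y\cap S|^2}{n|S|}\ge\Big(\frac{|Y|}n\Big)^2.$$
For fixed $Q$ there are at most $(dM)^{2w}$ possible columns of weight at most $2w$. At most that many cells meet $Y$, and each contributes at most $1/n$ to $\Pr_0[j=j'\in Y]$. Since $j,j'\in Y$ implies $Z=0$, averaging yields
$$F(0)\ge\frac{\rho^{4w}}4-\frac{(dM)^{2w}}n.\tag{8}$$

**Upper bound on $F(0)$.** Draw a second independent set $A$ with the same law as $B$. A Chernoff bound gives $\Pr[|A\cup B|>t]\le e^{-t/6}$. Let $Z_A$ be the number of servers counted by $Z$ that lie in $A$.

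For $|\zeta|\le1$, the statistic $\mathbf 1_{j'\ne j}\zeta^{Z_A}$ has modulus at most one. By fact 1 it can be sampled from $j$ and the requests to $A\cup B$. When $|A\cup B|\le t$, privacy puts these data within statistical distance $\sigma$ in the two experiments. Averaging $\zeta^{Z_A}$ over $A$ gives $(1-\rho+\rho\zeta)^Z$. Therefore
$$|F(1-\rho+\rho\zeta)|\le2\sigma',\qquad\text{where }\sigma'=\min\{1,\sigma+e^{-t/6}\}.$$

Also $|F|\le2$ on the unit disc. The map $u=(1+z)/(1-z)$ sends the unit circle to $\operatorname{Re}u=0$. It sends the circle $|z-(1-\rho)|=\rho$ to $\operatorname{Re}u=1/\rho-1\ge3$, and it sends $0$ to $1$. Hadamard's three-lines theorem now gives
$$|F(0)|\le2(\sigma')^{\rho/(1-\rho)}\le2(\sigma')^\rho.\tag{9}$$

**Conclusion.** By (8) and (9), one of $(dM)^{2w}/n$ and $2(\sigma')^\rho$ is at least $\rho^{4w}/8$.

In the first case $n\le8(dM)^{2w}(4d)^{4w}$, so $w=\Omega(\ln n/\ln(dM))$. In the second case
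$$4w\ln(1/\rho)+\ln16\ge\rho\,\big(\min\{t/6,\ln(1/\sigma)\}-\ln2\big).$$
As $w\ge1$ and $\rho\le1/4$, the additive constants can be absorbed into the term $w\ln(1/\rho)$. This gives the other bound in the theorem. ∎

### A.3 Proof of Security Theorem 1 (Squared-PIR)

We first control the Krawtchouk functions at an arbitrary observation. The argument is a discrete form of the classical method of Sonin, applied to a Turán determinant.

**Security Lemma 1.** *Fix $o\in\{0,1\}^t$. Put $u_i=\kappa^t_i(o)$ and $U_x=\max_{i\le x}|u_i|$. If $i,i',x\in\{0,\dots,t\}$ and $i+i'\le2x+1$, then*
$$|u_iu_{i'}|\le(t+1)^{5/2}\,U_x^2.$$

*Proof.* Complementing $o$ only changes signs, so assume $\lambda=t-2|o|\ge0$. By (3) with $N=t$,
$$\lambda u_i=b_{i+1}u_{i+1}+b_iu_{i-1},\qquad|u_{t-i}|=|u_i|.$$
Let $p\ge0$ be the first index with $u_{p+1}\le u_p$. Then $1=u_0<\dots<u_p$, and symmetry forces $p\le t/2$.

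Set $R_i=b_i^2u_i^2-b_ib_{i+1}u_{i-1}u_{i+1}$ and $c_i=b_i^2-\lambda^2/4$. The recurrence gives
$$R_i=b_i^2u_i^2-\lambda b_iu_iu_{i-1}+b_i^2u_{i-1}^2\ge c_iu_i^2,\qquad R_{i+1}-R_i=(b_{i+1}^2-b_i^2)\,u_i^2.\tag{10}$$
Here $R_0=0$, and $b_{i+1}^2-b_i^2=t-2i\ge0$ for $i\le t/2$. For $1\le i<p$ we thus have $R_i\ge0$ and $b_{i+1}\ge b_i$, which imply $u_i^2\ge u_{i-1}u_{i+1}$. The sequence $V_i=u_{\min(i,p)}$ is therefore nondecreasing and log-concave.

The recurrence at $p$ gives $\lambda<2b_{p+1}$. Since $4c_{p+1}$ is an integer, $c_{p+1}\ge1/4$. For $p<i\le t/2$, we have $c_i\ge c_{p+1}$, and (10) gives $R_{i+1}/c_{i+1}\le R_i/c_i$. For these $i$,
$$u_i^2\le\frac{R_i}{c_i}\le\frac{R_{p+1}}{c_{p+1}}\le4b_{p+1}^2u_p^2\le(t+1)^2u_p^2,$$
where $R_{p+1}\le b_{p+1}^2u_p^2$ follows by summing the increments in (10). By symmetry, $|u_i|\le(t+1)V_i$ for every $i$.

Finally, monotonicity and log-concavity give $V_iV_{i'}\le V_xV_{x+1}\le V_1V_x^2$. We have $V_1=\max(1,\lambda/\sqrt t)\le\sqrt t$ and $V_x\le U_x$, which proves the lemma. ∎

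**Cost.** The function $\mu$ has Fourier degree at most $2m\le d-2$. It is thus orthogonal to $(-1)^{|v|}$ and to $|v|(-1)^{|v|}$. Each parity therefore has probability $1/2$, and conditioning on parity does not change the mean weight.

Write $f=\sum_ka_k\kappa_k^d$. By (3) with $N=d$, the mean weight under $2^{-d}f^2$ is $d/2-\sum_kb_ka_ka_{k-1}$.

Suppose $m\ge\ell-1$. Then all $a_k$ are nonnegative and $\sum_ka_ka_{k-1}=\cos\frac\pi{\ell+1}$. Every contributing $k$ has $0\le d-2k\le\tau+2\sqrt d$, so
$$b_k\ge\sqrt{k(d-k)}=d/2-\Psi(d-2k)\ge d/2-\Psi(\tau+2\sqrt d).$$
Since $1-\cos\frac\pi{\ell+1}\le\frac{\pi^2}{2d}$, the mean is at most $\Psi(\tau+2\sqrt d)+\pi^2/4$. If instead $m<\ell-1$, then $\tau+2\sqrt d\ge d$ and the mean $d/2$ obeys the same bound.

Each distribution $2^{-d}(\kappa_k^d)^2$ has mean weight $d/2$, so the second term of (4) adds $1/2$. As $\pi^2/4+1/2<3$, the cost bound follows.

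**Reduction to one column.** Write a column as $(o,y)$, where $o\in\{0,1\}^t$ is observed and $y\in\{0,1\}^r$ is hidden. Put $P=2^d\mu$, which is everywhere positive. With $y$ uniform, define
$$\beta=\max_o\frac{\big|\mathbb E_y[(-1)^{|y|}P(o,y)]\big|}{\mathbb E_y[P(o,y)]}.$$
Given column parity $c$, the probability of observing $o$ is $\sum_y\mu(o,y)(1+(-1)^{c+|o|+|y|})$. If $\beta<1$, the two parities thus have likelihood ratio at most $(1+\beta)/(1-\beta)$. Changing the sought index changes the laws of two independent columns, so the scheme is $4\operatorname{artanh}(\beta)$-private.

If $\tau>t$, then $P$ has degree at most $2m<r$, and so $\beta=0$. It remains to prove $\beta\le d^9e^{-L(\tau)}$ for $2\le\tau\le t$.

Fix $o$, use the notation of the lemma, and put $x=\lfloor(t-\tau)/2\rfloor$. Splitting each character into its observed and hidden parts gives
$$\kappa^d_k(o,y)=\sum_{i+j=k}\sqrt{\omega(i,j)}\;u_i\,\kappa^r_j(y),\qquad\omega(i,j)=\frac{\binom ti\binom rj}{\binom d{i+j}}.\tag{11}$$

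**Numerator.** Let $k,k'\le m$. By (3), (11) and orthonormality, $\mathbb E_y[(-1)^{|y|}\kappa^d_k\kappa^d_{k'}]$ is a sum of at most $r+1$ terms of the form
$$\sqrt{\omega(i,j)\,\omega(i',r-j)}\;u_iu_{i'},\qquad i+i'=k+k'-r\le t-\tau.$$
By (2), $\omega(i,j)\le(d+1)e^{-I(i,j)}$, where
$$I(i,j)=d\,\mathsf H\Big(\frac{i+j}d\Big)-t\,\mathsf H\Big(\frac it\Big)-r\,\mathsf H\Big(\frac jr\Big).$$
The function $I/d$ is the mutual information of a binary channel with input law $(t/d,r/d)$ and transition probabilities $i/t$ and $j/r$. It is therefore convex in $(i,j)$, and
$$\frac{I(i,j)+I(i',r-j)}2\ge I\Big(\frac{i+i'}2,\frac r2\Big)=L(t-i-i')\ge L(\tau).$$

By Cauchy–Schwarz, $P$ is a combination of the products $\kappa_k^d\kappa^d_{k'}$ whose coefficients have absolute sum at most $m+1$. The lemma now gives
$$\big|\mathbb E_y[(-1)^{|y|}P(o,y)]\big|\le(m+1)(r+1)(d+1)(t+1)^{5/2}e^{-L(\tau)}\,U_x^2.\tag{12}$$

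**Denominator.** Keeping only the second term of (4) and using (11),
$$\mathbb E_y[P(o,y)]\ge\frac1{d(m+1)}\sum_{i+j\le m}\omega(i,j)\,u_i^2.$$
Choose $i\le x$ with $|u_i|=U_x$, and then $j$ maximizing $\omega(i,j)$.

A symmetric distribution with uniform weight on $d$ bits has uniform weight on $t$ bits, since it is a uniform mixture of biased-coin distributions. Hence $\sum_{j'}\omega(i,j')=(d+1)/(t+1)\ge1$, and $\omega(i,j)\ge1/(r+1)\ge1/d$.

We check that $i+j\le m$. This is clear if $j=0$. Otherwise $\omega(i,j)\ge\omega(i,j-1)$, which rearranges to $i+j\le i(d+1)/t$. Since $i/t\le\frac12(1-\tau/t)\le m/d$, this gives $i+j<m+1$. Therefore
$$\mathbb E_y[P(o,y)]\ge\frac{U_x^2}{d^2(m+1)}.\tag{13}$$

**Conclusion.** Divide (12) by (13). Each of $m+1$, $r+1$ and $t+1$ is at most $d$, and $d\ge3$. Thus
$$\beta\le d^{15/2}(d+1)\,e^{-L(\tau)}\le d^9e^{-L(\tau)}.\qquad∎$$
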